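# Federated Composite Saddle Point Optimization Beyond the Mirror Prox Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

With large enough batches, mirror prox solves a smooth convex-concave problem to error $O(1/R)$ in $R$ communication rounds, and Nesterov's method solves a smooth convex problem to error $O(1/R^2)$. We show that neither rate is optimal in the $\ell_1$ geometry of sparse learning and games. We give federated algorithms with error $\tilde O(1/R^2)$ for composite saddle point problems and $\tilde O(1/R^3)$ for composite convex problems. They allow nonlinear objectives, stochastic gradients and arbitrary heterogeneity, and they assume no smoothness beyond a Lipschitz gradient. Their batch size is polylogarithmic in the dimension for all convex problems, and for saddle point problems over simplices and $\ell_1$ balls. In both of these settings we prove lower bounds that match up to logarithmic factors.

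## 1 Introduction

Bai and Bullins (2023) introduced federated optimization of saddle functions with a non-smooth regularizer, in a general norm. For identical clients, their method FeDualEx has a dominant error term of order $R^{-1/2}$. They left faster rates and heterogeneous clients open. Wang and Kale (2026) improved the term to $R^{-2/3}$.

Behind these results is a basic question: how many rounds are needed when gradients are plentiful and communication is scarce? The natural benchmark spends each round on one accurate gradient and runs an optimal sequential method. This gives $R^{-1}$ for saddle functions and $R^{-2}$ for convex functions. The known Euclidean lower bounds for heterogeneous clients match this benchmark.

We answer the question for the $\ell_1$ norm, the standard example behind mirror methods and the natural geometry for sparsity. There the benchmark can be beaten by a full power of $R$.

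| Method | Convex | Saddle point |
|---|---|---|
| FedDualAvg (Yuan et al., 2021) | $R^{-2/3}$ | – |
| FeDualEx (Bai and Bullins, 2023) | $R^{-2/3}$ | $R^{-1/2}$ |
| Wang and Kale (2026) | $R^{-2/3}$ | $R^{-2/3}$ |
| Mini-batch acceleration / mirror prox | $R^{-2}$ | $R^{-1}$ |
| **Theorems 2 and 1** | $\mathbf{R^{-3}}$ | $\mathbf{R^{-2}}$ |
| **Lower bounds (Theorems 4 and 3)** | $\mathbf{R^{-3}}$ | $\mathbf{R^{-2}}$ |

*Table 1: Dominant error term for composite problems in $\ell_1$ geometry, with many samples per round and logarithms omitted. The saddle point lower bound is for batches small relative to the dimension.*

The gain comes from querying different points within a round. Gaussian noise with coordinate variances $w$ changes an $\ell_1$-smooth function by only $O(\|w\|_1)$. One batch of gradients at such perturbed points describes the smoothed function on an ellipsoid with semi-axes $\sqrt{w_i}$. If $w_i\approx\epsilon|z_i|$, this ellipsoid has radius $\sqrt\epsilon$ in the local metric at $z$, in every dimension. The difficulty is that $w$ must follow an unknown solution, and each change of $w$ changes the problem.

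**Our Contributions:**

- We give a path-following method, FedPath, with duality gap $\tilde O(\beta D^2/R^2)$ for composite saddle functions (Section 4).
- We give a level method, FedLevel, with error $\tilde O(\beta D^2/R^3)$ for composite convex functions (Section 4.2).
- We show that both exponents are optimal in high dimension, even for randomized algorithms with adaptive local steps (Section 5).

Our queries are non-adaptive within each round. The algorithms therefore also have parallel oracle depth $\tilde O(\epsilon^{-1/2})$ and $\tilde O(\epsilon^{-1/3})$, respectively.

## 2 Related Work

The benchmarks come from Nemirovski (2004), Nesterov (2005), Juditsky et al. (2011) and He et al. (2015). Euclidean round lower bounds, under various restrictions on the algorithm, appear in Arjevani and Shamir (2015), Beznosikov et al. (2020), Woodworth et al. (2021) and Novoselov et al. (2026).

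With one exact gradient per round, deterministic methods cannot beat $R^{-2}$ for smooth convex functions in $\ell_1$ geometry, apart from logarithms (Guzmán and Nemirovski, 2015). For bilinear games, Karmarkar et al. (2026) use local norms to obtain $\tilde O(R^{-3/2})$. Diakonikolas and Guzmán (2020) prove parallel lower bounds in $\ell_p$ geometries for queries inside the feasible set. Our queries leave that set, so those bounds do not apply.

The closest techniques come from parallel non-smooth optimization. We use Gaussian smoothing (Duchi et al., 2012) and reweight one batch to obtain gradients at nearby points (Bubeck et al., 2019; Carmon et al., 2023). The speedups in those papers depend polynomially on the dimension. We remove that dependence by letting the covariance evolve. FedLevel builds on accelerated level methods (Lan, 2015), and its step sizes follow the balance in ball acceleration (Carmon et al., 2020). Other borrowed tools are credited where they are used.

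## 3 Preliminaries and Definitions

**Notations.** Squares, roots, absolute values and inequalities of vectors are coordinatewise, and $\odot$ is the coordinatewise product. The map $\operatorname{clip}(v,\omega)$ projects each $v_i$ onto $[-\omega_i,\omega_i]$. The vector $\xi$ is standard Gaussian. The letter $C$ denotes universal constants.

### 3.1 Composite Saddle Point Optimization

**Definition 1.** Write $z=(x,y)\in\mathbb R^d$ and $f=\frac1M\sum_{m=1}^M f_m$. The problem is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y)=f(x,y)+\psi_1(x)-\psi_2(y).$$
The error of a point is $\operatorname{Gap}(\hat z)=\max_{y\in\mathcal Y}\phi(\hat x,y)-\min_{x\in\mathcal X}\phi(x,\hat y)$.

We put $\mathcal Z=\mathcal X\times\mathcal Y$, $\psi(z)=\psi_1(x)+\psi_2(y)$ and $g=(\nabla_xf,-\nabla_yf)$.

**Assumptions.**

- **a.** $f$ is convex-concave on $\mathbb R^d$.
- **b.** $f$ is $\beta$-smooth on $\mathbb R^d$: $\|\nabla f(z)-\nabla f(z')\|_\infty\le\beta\|z-z'\|_1$.
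- **c.** $\mathcal Z$ is compact and convex, and $\|z\|_1\le D$ on $\mathcal Z$.
- **d.** $\psi$ is convex and $G$-Lipschitz on $\mathcal Z$ in $\|\cdot\|_1$, and $\|\nabla f(0)\|_\infty\le G$.
- **e.** Client $m$ can draw independent unbiased estimates of $\nabla f_m(z)$, with variance at most $\sigma^2$ in each coordinate.

Let $\Gamma=2+(G+\sigma)/(\beta D)$. For an accuracy $\epsilon\in(0,1)$, let
$$L=C_0\ln(d\Gamma/\epsilon),$$
where $C_0$ is a universal constant chosen last. Thus $L$ exceeds any constant that we need, and every polynomial in $d,\Gamma,1/\epsilon,L$ that occurs below is at most $e^{L/3}$. In the algorithms and their analysis we rescale so that $\beta=D=1$.

### 3.2 Federated Learning

In a round, each client makes $K$ oracle queries and then communicates with the server. The queries may depend on earlier rounds and on that client's own answers. Message length is unrestricted, as in Woodworth et al. (2021). The server knows $\mathcal Z$ and $\psi$ and solves convex subproblems exactly. Our methods solve polynomially many such subproblems.

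### 3.3 Bregman Divergence and Smoothing

Let $p=1+1/L$, and define
$$\ell(z)=\|z\|_p^p,\qquad V(z,z')=\ell(z)-\ell(z')-\langle\nabla\ell(z'),z-z'\rangle,\qquad u(z)_i=\operatorname{sgn}(z_i)|z_i|^{p/2}.$$
On $\mathcal Z$ we have $0\le\ell(z)=\|u(z)\|_2^2\le1$. By Lemma 3, $V(z,z')$ is comparable to $\|u(z)-u(z')\|_2^2$.

For a variance vector $w\ge0$ we always write $s=\sqrt w$, and we define
$$f_w(z)=\mathbb E f(z+s\odot\xi),\qquad g_w(z)=\mathbb E g(z+s\odot\xi).$$
The function $f_w$ is convex-concave and 1-smooth, so $g_w$ is monotone.

## 4 Federated Path Following (FedPath)

### 4.1 The FedPath Algorithm

Call a problem *standard* if each of $\mathcal X,\mathcal Y$ is a simplex or a centered $\ell_1$ ball, and each $\psi_j$ is a weighted $\ell_1$ norm, possibly zero. In a ball, write $x=x^+-x^-$ and add a slack coordinate. The penalty becomes linear and can be included in $f$, and mapping back does not increase the gap. We therefore treat standard problems as problems over two scaled simplices with $\psi=0$.

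Draw independent exponential variables $\zeta_i$ with mean one, and let $h(z)=\ell(z)-\langle\zeta,z\rangle$. In standard problems this perturbation makes the following path sparse.

**Definition 2 (Smoothed Path).** For $\lambda>0$, let $z(\lambda,w)$ be the unique $z^\star\in\mathcal Z$ such that
$$\langle g_w(z^\star)+\lambda\nabla h(z^\star),z^\star-z\rangle+\psi(z^\star)-\psi(z)\le0\qquad\text{for all }z\in\mathcal Z.\tag{1}$$
This is the saddle point of the smoothed and regularized problem.

FedPath tracks this point while $\lambda$ decreases and $w$ increases. Its parameters are
$$r=\sqrt\epsilon/L^4,\qquad\kappa=\epsilon/L^4,\qquad J=\lceil r^{-2}\rceil,\qquad Q=\lceil\Gamma^2r^{-6}\rceil.$$
Let $S=\lceil L^3\epsilon^{-4}\rceil$ for standard problems and $S=d$ otherwise. The map $\operatorname{Trunc}$ keeps the $S$ entries of largest magnitude, and then zeroes those of magnitude below $e^{-L}$.

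**Algorithm 1 (FedPath).** Initialize
$$\lambda_0=\Gamma/r^3,\quad\bar z_0=\arg\min_{\mathcal Z}(\psi+\lambda_0h),\quad\hat u_0=\operatorname{Trunc}(u(\bar z_0)),\quad w_0=\kappa\hat u_0^2,\quad\nu_1=0.$$
For $n=0,1,\dots$, while $\lambda_n>\epsilon$, run one round:

1. Set $\omega_n=\sqrt{Lw_n/\kappa}$ and $c_n=u^{-1}(\operatorname{clip}(\hat u_n,\omega_n))$. Define the trust region
$$\mathcal T_n=\{z\in\mathcal Z:V(z,u^{-1}(\hat u_n))\le20r^2\}.$$
2. For each trial step $\tau\in\{r/J,2r/J,\dots,r\}$, put $\lambda=\lambda_n/(1+\tau)$ and $w=w_n+\tau\nu_{n+1}$, and draw a batch of points $c_n+\sqrt w\odot\xi$. The clients return stochastic gradients at all these points.
3. The server examines the trial steps in increasing order. For each, it sets $\Phi=\psi+\lambda h$ and computes
$$z^q=\arg\min_{z\in\mathcal T_n}\Big\{\sum_{j<q}\langle\hat g^j,z\rangle+q\Phi(z)\Big\},\qquad q=1,\dots,Q.$$
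Here $\hat g^j$ estimates $g_w(z^j)$ from the batch, using Lemmas 3(c) and 5(b) with $\mu=270L^2r^2$. Let $\bar z=\frac1Q\sum_qz^q$ and $\hat u=\operatorname{Trunc}(u(\bar z))$.
4. Accept the first trial with $\|\hat u-\hat u_n\|_2\ge r$ or $\tau=r$. Give its $\tau,\lambda,w,\bar z,\hat u$ the subscript $n+1$, and set
$$\nu_{n+2}=\nu_{n+1}+\kappa(\hat u_{n+1}-\hat u_n)^2/\tau_{n+1}.$$

Return the last $\bar z_n$.

### 4.2 Convergence Analysis of FedPath

**Theorem 1 (Main).** *Under Assumptions a–e, with probability at least $0.9$, FedPath stops after $O(L^6\epsilon^{-1/2})$ rounds and returns a point with gap at most $2L\epsilon\beta D^2$. In terms of the number of rounds,*
$$\operatorname{Gap}=\tilde O\big(\beta D^2/R^2\big).$$
*It uses $K=\operatorname{poly}(L,\Gamma,1/\epsilon)$ for standard problems, and $K=d\cdot\operatorname{poly}(L,\Gamma,1/\epsilon)$ for general $\mathcal Z$ and $\psi$.*

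**Outline of Proof Technique.** Let $u_k=u(z(\lambda_k,w_k))$ denote the exact path. We show that this path is short and that one round can follow it for a distance $r$. Both lemmas hold on a good event specified in Appendix B.

**Lemma 1 (Bounding the Path Energy).** *If $\|w_n\|_1\le1$, then*
$$\sum_{k=1}^n\frac{\|u_k-u_{k-1}\|_2^2}{\tau_k}\le L^2+2L^2\frac{\|\nu_n\|_1}{\lambda_n}.$$

The algorithm increases the slope $\nu$ of the variance, so each variance is convex in time. The effects of changing the smoothing then nearly cancel under summation by parts.

**Lemma 2 (Progress in One Round).** *Suppose that $\lambda_n>\epsilon$, that $\|\nu_{n+1}\|_1\le9\epsilon/L^2$, and that*
$$\|\hat u_n-u_n\|_2\le r/4,\qquad\|\hat u_k-\hat u_{k-1}\|_2\le2r\quad(1\le k\le n).\tag{2}$$
*Then (2) holds for $n+1$. Moreover $\|w_{n+1}\|_1\le\epsilon$ and $\operatorname{Gap}(\bar z_{n+1})\le2\epsilon+L\lambda_{n+1}$.*

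A step in the trust region splits into a part covered by the Gaussian and a remainder of $\ell_1$ norm $\tilde O(r^2)$. Linearizing the remainder costs only $\tilde O(r^4)$.

**On Composite Convex Optimization.** Without the variable $y$, the same batches support a faster method, given in Appendix C.

**Theorem 2.** *For convex problems under Assumptions a–e, FedLevel returns $\hat x$ with $\phi(\hat x)-\min_{\mathcal X}\phi\le4\epsilon\beta D^2$ after $O(L^3\epsilon^{-1/3})$ rounds, with probability at least $0.9$. In terms of the number of rounds,*
$$\phi(\hat x)-\min_{\mathcal X}\phi=\tilde O\big(\beta D^2/R^3\big).$$
*It uses $K=\tilde O(\Gamma^4\epsilon^{-4})$ for every $\mathcal X$ and $\psi$.*

**Remark on Heterogeneity.** All clients evaluate the same points, so their average is an oracle for $f$ however much they differ. Identical clients can instead divide the points among themselves. The batch requirement then applies to $MK$.

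## 5 Lower Bounds

**Theorem 3.** *Let $M\ge2$, and let $d=2n(R+1)$ with $n\ge CMKR^7\ln(MKR)$. For every randomized $R$-round algorithm with $K$ exact gradient queries per client per round, there are $\beta$-smooth bilinear functions $f_m$ over two simplices such that*
$$\operatorname{Gap}\ge\frac{\beta D^2}{CR^2}$$
*with probability at least $1/2$.*

For convex problems, the lower bound holds even with unlimited local computation.

**Theorem 4.** *Let $M,b\ge2$ and $d\ge CR^3\ln(bR)$. Consider any randomized $R$-round protocol in which the clients know their functions completely and send at most $b$ bits in total. There are convex $\beta$-smooth functions $f_m$ over the $\ell_1$ ball such that the server's output satisfies*
$$f(\hat x)-\min_{\mathcal X}f\ge\frac{\beta D^2}{CR^3\ln(bR)}$$
*with probability at least $1/3$.*

Theorem 4 also covers the oracle model for every $\sigma>0$. Its instances have gradients bounded by $\beta D$. An oracle that randomly rounds coordinates to multiples of $\sigma$ satisfies Assumption e, and all its answers fit in $b=O(MKRd\ln(2+\beta D/\sigma))$ bits.

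## 6 Conclusion and Future Work

In high-dimensional $\ell_1$ geometry, the optimal error after $R$ rounds is $\tilde\Theta(R^{-2})$ for standard saddle point problems and $\tilde\Theta(R^{-3})$ for composite convex problems.

These results concern rounds. The batches are large polynomials in $R$, each message contains $K$ gradients, and the assumptions on $f$ must hold outside the feasible set. For saddle point problems with general constraints, our batch size is linear in $d$. Theorem 3 does not cover such batches, and there our bounds only place the optimal exponent between 2 and 3.

## Appendices

## A Technical Lemmas

**Lemma 3 (Local Geometry).** *Let $\|z\|_1,\|z'\|_1\le1$ and $v=u(z)-u(z')$.*

*(a) $\|v\|_2^2/(2L)\le V(z,z')\le3\|v\|_2^2$.*

*(b) $\|z-z'\|_1\le60\|v\|_2$.*

*(c) Suppose $|u(z')|\le\omega$ and $\|v\|_2\le\rho$, where $\rho\ge\sqrt d\,e^{-L}$. Then $z-z'=\omega\odot\alpha+b$ with $\|\alpha\|_2\le15\rho$ and $\|b\|_1\le30\rho^2$.*

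*Proof.* For (a), consider one coordinate. The case $z'=0$ is immediate. By homogeneity and symmetry, take $z'=1$ and $z=\pm t^{2/p}$ with $t\ge0$.

For the plus sign, $V=t^2-1-p(t^{2/p}-1)$. Bernoulli's inequality gives $V\le(t-1)^2$. Weighted AM–GM gives $pt^{2/p}\le(2-p)t^2+2(p-1)t$, so $V\ge(p-1)(t-1)^2$. For the minus sign, $V=t^2+pt^{2/p}+p-1$, which lies between $\frac{p-1}2(t+1)^2$ and $3(t+1)^2$.

Next, $t^{2/p-1}\le e^2t$ for $t\ge e^{-L}$. The mean value theorem for $u^{-1}$ therefore gives
$$|z_i-z_i'|\le15|v_i|\big(|u(z')_i|+|v_i|+e^{-L}\big).$$
Cauchy–Schwarz gives (b). For (c), take $\omega\odot\alpha=\operatorname{clip}(z-z',15\,\omega\odot|v|)$. ∎

**Lemma 4 (Cost of Noise).** *Let $X$ be a sum of independent centered vectors $X_j$, and let $v^2=\sum_j\mathbb E\|X_j\|_1^2$. For any 1-smooth $f$,*
$$|\mathbb Ef(z+X)-f(z)|\le v^2/2,\qquad\|\mathbb E\nabla f(z+X)-\nabla f(z)\|_\infty\le2v.$$
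*In particular, $|f_{w'}-f_w|\le\|w'-w\|_1/2$ when $w'\ge w$.*

*Proof.* Add the $X_j$ one at a time. Each linear term has mean zero, and each remainder is at most $\|X_j\|_1^2/2$ in magnitude.

The function $E(z)=\mathbb Ef(z+X)-f(z)$ is thus 2-smooth and bounded by $v^2/2$. Comparing $E(z+ve_i)$ with $E(z)$ gives $v|\partial_iE(z)|\le2v^2$. For the last claim, apply the first to $f_w$ with $X_j=\sqrt{w_j'-w_j}\,\xi_je_j$. ∎

It follows that $\|g_w\|_\infty\le C\Gamma$ on $\mathcal Z$ whenever $\|w\|_1\le1$.

**Lemma 5 (Reusing a Batch).** *Fix $\|c\|_1\le1$, $\|w\|_1\le1$ and $\delta,\mu\in(0,1)$. From oracle answers at independent points $c+s\odot\xi$, the server can answer adaptive requests of the following kinds, each with failure probability at most $e^{-L}$. In both, $a=s\odot\alpha$ with $\|\alpha\|_2\le1$.*

*(a) Estimate $\nabla f_w(c+a)$ with $\ell_\infty$ error $\delta$, using $O(L\Gamma^2/\delta^2)$ points.*

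*(b) For $\|b\|_1\le\mu$, estimate $\nabla f_w(c+a+b)$ with an error $e$ such that $\|e\|_\infty\le3\mu$ and $\|s\odot e\|_2\le\mu^2$. This uses $O(L\Gamma^2(1+|\operatorname{supp}w|)/\mu^4)$ points.*

*Proof.* Each request uses a previously unread part of the batch, which is independent of the request. Let $Y$ be the clients' average answer at $c+s\odot\xi$, and let $\Lambda=\exp(\langle\alpha,\xi\rangle-\|\alpha\|_2^2/2)$. A Gaussian change of measure gives
$$\mathbb E[\Lambda Y]=\nabla f_w(c+a),\qquad\mathbb E[\Lambda(\xi-\alpha)\langle Y,b\rangle]=\mathbb E[\xi\langle\nabla f(c+a+s\odot\xi),b\rangle]=:P.$$

The map $\xi\mapsto\partial_if(c+s\odot\xi)$ is 1-Lipschitz in $\ell_2$, because $\|s\|_2\le1$. By Gaussian concentration and Lemma 4, its fourth moment is at most $C\Gamma^4$. Every fixed moment of $\Lambda$ and of $\xi_i-\alpha_i$ is bounded by a constant. By Hölder's and Minkowski's inequalities, each coordinate of both estimators has second moment at most $C\Gamma^2$.

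A coordinatewise median of $CL$ means, each over $C\Gamma^2/\delta^2$ points, now estimates both vectors with $\ell_\infty$ error $\delta$. This proves (a).

For (b), let $\Delta=\nabla f_w(c+a+b)-\nabla f_w(c+a)$, so that $\|\Delta\|_\infty\le\mu$. With $Z=c+a+s\odot\xi$, Gaussian integration by parts gives
$$s\odot\Delta-P=\mathbb E\big[\xi\,\big(f(Z+b)-f(Z)-\langle\nabla f(Z),b\rangle\big)\big].$$
The scalar factor is bounded by $\mu^2/2$. Bessel's inequality gives $\|s\odot\Delta-P\|_2\le\mu^2/2$.

Let $\hat P$ be the estimate of $P$. Set $\hat\Delta_i=\operatorname{clip}(\hat P_i/s_i,\mu)$ if $s_i>0$, and $\hat\Delta_i=0$ otherwise. Add $\hat\Delta$ to the estimate from (a). The resulting error satisfies
$$\|e\|_\infty\le2\mu+\delta,\qquad\|s\odot e\|_2\le\mu^2/2+\delta\sqrt{|\operatorname{supp}w|}+\delta.$$
Take $\delta=\mu^2/(4\sqrt{1+|\operatorname{supp}w|})$. ∎

## B Complete Analysis of FedPath

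The good event consists of three conditions:

- The oscillation of $h$ on $\mathcal Z$ is at most $L$.
- Every $z(\lambda,w)$ with $\lambda\ge\epsilon/2$ and $\|w\|_1\le1$ has at most $S$ nonzero entries.
- The first $e^{L/3}$ requests to Lemma 5 are answered correctly.

Each fails with probability at most $0.01$. The first follows from $\|\zeta\|_\infty\le(L-1)/2$, the second from Lemma 7 (it is trivial when $S=d$), and the third from a union bound.

We record three facts. First, let $z^\star=z(\lambda,w)$ and $\Phi=\psi+\lambda h$. By (1) and monotonicity,
$$\langle g_w(z),z-z^\star\rangle+\Phi(z)-\Phi(z^\star)\ge\lambda V(z,z^\star)\qquad(z\in\mathcal Z).\tag{3}$$
Second, $u(z^\star)$ is $S$-sparse on the good event, so every vector $v$ satisfies
$$\|\operatorname{Trunc}(v)-u(z^\star)\|_2\le2\|v-u(z^\star)\|_2+\sqrt d\,e^{-L}.\tag{4}$$
Third, every trial has $\lambda\ge\epsilon/2$. Since $\prod_k(1+\tau_k)=\lambda_0/\lambda_n$, the elapsed time $t_n=\sum_{k\le n}\tau_k$ is at most $2\ln(2\lambda_0/\epsilon)\le L-1$.

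### B.1 Main Theorem and Proof

*Proof of Theorem 1.* Define
$$\hat{\mathcal E}_n=\sum_{k\le n}\|\hat u_k-\hat u_{k-1}\|_2^2/\tau_k,$$
so that $\|\nu_{n+1}\|_1=\kappa\hat{\mathcal E}_n$. We prove (2) and $\hat{\mathcal E}_n\le9L^2$ by induction.

Since $\bar z_0$ minimizes $\psi+\lambda_0h$, inequality (3) gives $\lambda_0V(\bar z_0,z(\lambda_0,w_0))\le C\Gamma$. Hence $\|u(\bar z_0)-u_0\|_2^2\le CLr^3\le r^2/L^2$. By (4), the claim holds for $n=0$.

Assume it holds for $n$. Then $\|\nu_{n+1}\|_1\le9\epsilon/L^2$, so Lemma 2 gives (2) for $n+1$. Lemma 1 bounds the energy of the exact path through round $n+1$ by $L^2+36\le2L^2$.

Call round $k$ *long* if $\|\hat u_k-\hat u_{k-1}\|_2\ge r$. In a long round, the tracking bound gives $\|\hat u_k-\hat u_{k-1}\|_2\le2\|u_k-u_{k-1}\|_2$. Any other round has $\tau_k=r$ and contributes at most $\tau_k$ to $\hat{\mathcal E}_{n+1}$. Therefore $\hat{\mathcal E}_{n+1}\le8L^2+L\le9L^2$, which completes the induction.

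By Cauchy–Schwarz, the number of long rounds is at most $\sqrt{\hat{\mathcal E}_nt_n}/r\le3L^{3/2}/r$. There are at most $L/r$ other rounds. So the algorithm stops within $R\le4L^{3/2}/r$ rounds, having made at most $RJQ\le e^{L/3}$ requests. At that point $\lambda_n\le\epsilon$, and Lemma 2 bounds the gap by $2L\epsilon$.

Each round makes at most $JQ$ requests, and $|\operatorname{supp}w|\le\min\{d,(R+1)S\}$. Lemma 5(b) gives the stated batch sizes. ∎

*Proof of Lemma 1.* Define $H(z,w)=\mathbb E[\xi\odot g(z+s\odot\xi)]$. The function $g_i$ is nondecreasing and 1-Lipschitz in coordinate $i$. Integration by parts thus gives
$$0\le H(z,w)\le s.\tag{5}$$

Take path points $z=z(\lambda,w)$ and $z'=z(\lambda',w')$ with $\lambda'\le\lambda$, and let $H,H'$ be the corresponding vectors. Apply monotonicity of $g$ at $z+s\odot\xi$ and $z'+s'\odot\xi$, and take expectations:
$$\langle g_w(z)-g_{w'}(z'),z-z'\rangle\ge-\langle s'-s,H'-H\rangle.$$
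Now add the two instances of (1). Use the identity $\langle\nabla h(z),z-z'\rangle=h(z)-h(z')+V(z',z)$, its counterpart at $z'$, and Lemma 3(a). This gives
$$\frac{\lambda'}L\|u(z')-u(z)\|_2^2\le(\lambda-\lambda')\big(h(z')-h(z)\big)+\langle s'-s,H'-H\rangle.\tag{6}$$

Apply (6) to rounds $k-1$ and $k$, divide by $\lambda_k\tau_k=\lambda_{k-1}-\lambda_k$, and sum over $k$. The terms in $h$ telescope to at most $L$.

For the remaining terms, fix a coordinate and drop its index. The sequence $a_k=\nu_k/\lambda_k$ is nondecreasing. With $0/0=0$, put
$$q_k=\frac{s_k-s_{k-1}}{\lambda_k\tau_k}=\frac{a_k}{s_k+s_{k-1}},\qquad\theta_k=\frac{s_k-s_{k-1}}{s_k+s_{k-1}}.$$
If $a_k=0$, then $(q_k-q_{k+1})H_k\le0$. Otherwise (5) and $a_{k+1}\ge a_k$ give
$$(q_k-q_{k+1})H_k\le a_k\Big(\frac{s_k}{s_k+s_{k-1}}-\frac{s_k}{s_k+s_{k+1}}\Big)=\frac{a_k}2(\theta_k+\theta_{k+1}).$$
Summation by parts yields
$$\sum_{k=1}^nq_k(H_k-H_{k-1})\le q_nH_n+\sum_{k<n}(q_k-q_{k+1})H_k\le a_n\Big(1+\sum_{k\le n}\theta_k\Big).$$

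Because of truncation, the first nonzero value of this variance is at least $\kappa e^{-2L}r/J\ge e^{-3L}$. At that step $\theta_k\le1$, and afterwards $\theta_k\le\frac12\ln(s_k/s_{k-1})$. Since $s_n\le1$, we get $\sum_k\theta_k\le1+3L/4$. The last display is therefore at most $2La_n$. Sum over coordinates and multiply by $L$. ∎

*Proof of Lemma 2.* Every trial has $\|w\|_1\le\kappa+L\|\nu_{n+1}\|_1\le\epsilon$.

*The estimates are accurate on $\mathcal T_n$.* For $z\in\mathcal T_n$, Lemmas 3(a) and 6 give
$$\|u(z)-u(c_n)\|_2\le\sqrt{40L}\,r+2Lr\le3Lr.$$
Also $|u(c_n)|\le\omega_n\le\sqrt{L/\kappa}\,s$. By Lemma 3(c), $z=c_n+s\odot\alpha+b$ with
$$\|\alpha\|_2\le45Lr\sqrt{L/\kappa}\le1,\qquad\|b\|_1\le270L^2r^2=\mu.$$
So Lemma 5(b) applies. Its error satisfies $|\langle e,z-z'\rangle|\le2\mu^2+6\mu^2$ for all $z,z'\in\mathcal T_n$.

*The server solves the restricted problem.* Step 3 is regularized dual averaging (Xiao, 2010). Let $m_q$ be the minimum value that defines $z^q$, and let $m_q'$ be the minimum after adding $\langle\hat g^q,\cdot\rangle$. By Lemma 3(a,b),
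$$m_q'\ge m_q+\langle\hat g^q,z^q\rangle-\frac{CL\Gamma^2}{q\lambda}.$$
Also $m_1=\Phi(z^1)$ and $m_{q+1}\ge m_q'+\Phi(z^{q+1})$. Summing these inequalities and adding the estimation error, we obtain for all $z\in\mathcal T_n$
$$\mathcal R(z):=\frac1Q\sum_q\big[\langle g_w(z^q),z^q-z\rangle+\Phi(z^q)-\Phi(z)\big]\le\frac{CL\Gamma^2\ln(eQ)}{\lambda Q}+8\mu^2\le L^5r^4.\tag{7}$$

Suppose the exact solution $z^\star$ of this trial lies in $\mathcal T_n$. Then (3) and convexity give $\lambda V(\bar z,z^\star)\le L^5r^4$. Hence $\|u(\bar z)-u(z^\star)\|_2\le2r/L$, and (4) gives $\|\hat u-u(z^\star)\|_2\le r/4$.

*The path stays in $\mathcal T_n$.* Regard the end of round $n$ as trial zero. For consecutive trials, $\lambda-\lambda'\le r^3\lambda'$. By (5), the last term of (6) is at most $\|w'-w\|_1\le r^3\lambda'$. Thus consecutive exact solutions differ by at most $\sqrt{2L^2r^3}\le r/4$ in the coordinates $u$.

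A trial is examined only if the previous estimate is within $r$ of $\hat u_n$. By induction over trials, its exact solution is within $3r/2$ of $\hat u_n$. So $V(z^\star,u^{-1}(\hat u_n))\le7r^2$, and $z^\star\in\mathcal T_n$. Its estimate is then within $2r$ of $\hat u_n$. This proves (2) for $n+1$.

*The gap is small on all of $\mathcal Z$.* For any $z\in\mathcal Z$ we have $V(z,u^{-1}(\hat u_n))\le12$. By convexity, $(1-r^2)z^\star+r^2z\in\mathcal T_n$. The function $\mathcal R$ is concave, and $\mathcal R(z^\star)\ge0$ by (3). Therefore (7) gives $\mathcal R(z)\le L^5r^2\le\epsilon$. Convexity-concavity implies
$$f_w(\bar x,y)-f_w(x,\bar y)+\Phi(\bar z)-\Phi(z)\le\epsilon.$$
Removing the smoothing costs at most $\|w\|_1\le\epsilon$, and removing $\lambda h$ costs at most $\lambda L$. ∎

### B.2 Helping Lemmas

**Lemma 6 (The Variance Covers the Iterate).** *Under (2), $\|\hat u_n-u(c_n)\|_2\le2Lr$.*

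*Proof.* The case $n=0$ is immediate. Otherwise let $v_k=\hat u_k-\hat u_{k-1}$, and let $a_k=\tau_k/(t_n-t_k)$ for $k<n$. The updates give
$$w_n/\kappa=\hat u_0^2+\sum_{k<n}v_k^2/a_k.$$
Moreover $\prod_{k<n}(1+a_k)=t_n/\tau_n\le e^{L/3}$, so $\sum_{k<n}\min(a_k,1)\le2L/3$.

Let $I=\{k<n:a_k\le1\}$. Coordinatewise Cauchy–Schwarz gives
$$\Big|\hat u_0+\sum_{k\in I}v_k\Big|\le\sqrt{w_n/\kappa}\,\Big(1+\sum_{k\in I}a_k\Big)^{1/2}\le\omega_n.$$
At most $L$ indices $k\le n$ lie outside $I$, and each has $\|v_k\|_2\le2r$. So $\hat u_n$ is within $2Lr$ of the box $[-\omega_n,\omega_n]$, and $u(c_n)$ is its projection onto that box. ∎

**Lemma 7 (Sparsity of the Path).** *For a standard problem, with probability at least $0.99$, every $z(\lambda,w)$ with $\lambda\ge\epsilon/2$ and $\|w\|_1\le1$ is $S$-sparse.*

*Proof.* We treat the $x$-block; the other is symmetric. We first cover the possible gradients by a small net.

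Let $\gamma=\nabla_xf_w(x,y)$ and $\delta=\epsilon/8$. By Lemma 4 and convexity of $f_w(\cdot,y)$, the function $x'\mapsto f(x',y)-\langle\gamma,x'\rangle$ is never more than 1 below its value at $x$. Start at $x$. While a partial derivative exceeds $\delta$ in magnitude, take a descent step of length $\delta$ in that coordinate. Each step gains at least $\delta^2/2$. We reach a point $z'$ with $\|z'\|_1\le B:=3/\delta$ and $\|\nabla_xf(z')-\gamma\|_\infty\le\delta$.

Now use Maurey's sampling method. Write $z'$ as the mean of a distribution on $\{\pm Be_i\}$, and let $Z$ be the average of $m$ samples. Lemma 4 bounds the bias of $\nabla f(Z)$ by $4B/\sqrt m$. By McDiarmid's inequality, with positive probability all its coordinates are within $CB\sqrt{L/m}$ of their means. So for $m=\lceil CL\delta^{-4}\rceil$, the vector $\gamma$ is within $2\delta$ of one of $(2d)^m$ fixed vectors.

Discretize $1/\lambda\in(0,2/\epsilon]$ with spacing $1/(C\Gamma)$. We obtain an $\ell_\infty$ net of radius 1 for all vectors $\gamma/\lambda$. Its size is at most $\exp(CL^2\epsilon^{-4})$, and it does not depend on $\zeta$.

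On a simplex, $0\le\partial_i\ell\le2$. By (1), $x_i>0$ therefore requires $\zeta_i-\gamma_i/\lambda$ to be within 2 of its maximum over $i$. For the nearest net point $v$, the value $\zeta_i-v_i$ is then within 4 of its maximum.

Fix $v$. We use memorylessness, as in Kalai and Vempala (2005). Condition on the indices of the $j$ largest values $\zeta_i-v_i$ and on all the other values. Each of these $j$ values independently exceeds the $(j+1)$-st by more than 4 with probability at least $e^{-4}$. Hence more than $j$ values are within 4 of the maximum with probability at most $(1-e^{-4})^j$. Take $j=\lfloor S/2\rfloor$ and a union bound over the net. ∎

## C Complete Analysis for Composite Convex Optimization

Let $x^\star$ minimize $\phi=f+\psi$ over $\mathcal X$, with value $\phi^\star$. Put $\tau=\epsilon^{1/3}/(20L)$ and $\rho=\sqrt\tau$.

**Algorithm 2 (FedLevel).** Start with $x\in\arg\min_{\mathcal X}\psi$ and $\Delta=\Gamma$. While $\Delta\ge\epsilon$, run the following phase.

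Set $\mathcal K=\mathcal X$ and $\omega=0$. Throughout, $v$ denotes the minimizer of $\ell$ on the current $\mathcal K$. At the start of round $k=0,1,\dots$, set
$$v_k=v,\qquad\omega\leftarrow\max(\omega,|u(v_k)|),\qquad s=15\tau\rho\,\omega,\qquad c=x+\tau(v_k-x).$$
Collect a batch at points $c+s\odot\xi$. The server then repeats these steps:

1. Record $x^+=x+\tau(v-x)$ as a candidate. Split $v-v_k=a+b$ by Lemma 3(c), with $a=\omega\odot\alpha$. Use Lemma 5(a) to find $\hat g$ within $\epsilon/10$ of $\nabla f_w(c+\tau a)$.
2. *Descent.* If $\langle\hat g,v-x\rangle+\psi(v)-\psi(x)\le-\Delta$, set $x\leftarrow x^+$ and end the round.
3. *Cut.* Otherwise intersect $\mathcal K$ with $\{\chi\le-2\Delta\}$, where
$$\chi(z)=\langle\hat g,z-x^+\rangle+\psi(z)-(1-\tau)\psi(x)-\tau\psi(v).$$
If $\mathcal K$ is empty, end the phase. Otherwise update $v$, and end the round if $\|u(v)-u(v_k)\|_2>\rho$.

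After the phase, use one round to estimate $\phi(x^+)-\phi(x)$ within $\Delta/4$ for all candidates. Replace $x$ by the best candidate and $\Delta$ by $3\Delta/4$. Return $x$ after the last phase.

*Proof of Theorem 2.* Suppose all estimates succeed. We show that $\phi(x)-\phi^\star\le4\Delta$ at the start of every phase. Initially this holds because $\|\nabla f\|_\infty\le\Gamma$ on $\mathcal X$. Consider the first $N=\lceil3L/\tau\rceil$ rounds of a phase.

*The smoothing stays small.* The sets $\mathcal K$ are nested. For $j<k$, optimality of $v_j$ and Lemma 3(a) give
$$\|u(v_k)-u(v_j)\|_2^2\le2L\big(\ell(v_k)-\ell(v_j)\big).\tag{8}$$
We apply the Rademacher–Menshov chaining argument. Each interval $[0,k]$ is a union of dyadic intervals of distinct lengths. For a fixed length, (8) bounds the sum of the squared increments of $u(v_k)$ over all such intervals by $2L$. Their coordinatewise maximum thus has $\ell_2$ norm at most $\sqrt{2L}$. Hence
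$$\|\omega\|_2\le1+\lceil\log_2N\rceil\sqrt{2L}\le L^{3/2},\qquad\|w\|_1\le225\tau^3L^3\le\epsilon/10.$$

*The phase ends.* Let $\gamma=\nabla f_w(c+\tau a)$. We have $x^+=c+\tau a+\tau b$ and $\|b\|_1\le30\tau$. Convexity and smoothness at $c+\tau a$ give, for all $z$,
$$f_w(x^+)\le f_w(z)+\langle\gamma,x^+-z\rangle+450\tau^4.\tag{9}$$
Taking $z=x$ shows that a descent lowers $f_w(x)+\psi(x)$ by at least $\tau(\Delta-\epsilon/5-450\tau^3)\ge\tau\Delta/2$.

This quantity is never below $\phi^\star$, since $f_w\ge f$. As $w$ only increases, its changes raise the quantity by at most $\epsilon/20$ in total (Lemma 4). So there are at most $10/\tau$ descents. By (8), at most $2L/\tau$ rounds end because $v$ has moved. These counts sum to less than $N$, so $\mathcal K$ becomes empty within $N$ rounds.

*Some candidate is good.* Some cut must have excluded $x^\star$. For that cut, (9) with $z=x^\star$ and convexity of $\psi$ give
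$$-2\Delta<\chi(x^\star)\le\phi^\star-\phi(x^+)+\tfrac12\|w\|_1+450\tau^4+\tfrac\epsilon5.$$
Thus $\phi(x^+)-\phi^\star\le5\Delta/2$. The selected candidate has error at most $3\Delta$, which restores the invariant. There are at most $L$ phases, so the total is $O(L^2/\tau)=O(L^3\epsilon^{-1/3})$ rounds.

*The batches are small.* At a cut, $\chi(v)>-\Delta$, and $\chi$ is $C\Gamma$-Lipschitz. The next $v$ is therefore at $\ell_1$ distance at least $\Delta/(C\Gamma)$. By Lemma 3(a,b), $\ell(v)$ increases by at least $\epsilon^2/(CL\Gamma^2)$. So a phase has $\tilde O(\Gamma^2/\epsilon^2)$ requests and candidates.

Each request uses $\tilde O(\Gamma^2/\epsilon^2)$ points. The same number suffices to evaluate a candidate, by a median of means applied to
$$f(x^+)-f(x)=\mathbb E\langle\nabla f(x+U(x^+-x)),x^+-x\rangle,\qquad U\sim\operatorname{Unif}[0,1].$$
Each estimate fails with probability at most $e^{-L}$, and a union bound finishes the proof. ∎

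## D Proofs of the Lower Bounds

Both constructions split the links of a chain between two groups of clients, following Arjevani and Shamir (2015). The groups have sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. One holds the odd links and the other the even links. Each client multiplies its links by $M$ divided by its group size. This factor is at most 3, and the average over clients is the whole chain. General $\beta$ and $D$ follow by rescaling.

*Proof of Theorem 3.* Let $T=R+1$, and let $x,y$ range over the probability simplex in $\mathbb R^{nT}$. Split the indices into $T$ blocks of size $n$. Draw $i_t,j_t$ independently and uniformly from block $t$. The links are
$$A_1=e_{j_1}(\mathbf 1/T-e_{i_1})^\top,\qquad A_t=e_{j_t}(e_{i_{t-1}}-e_{i_t})^\top\quad(2\le t\le T).$$

Client $m$ holds $f_m=y^\top B_mx$. Here $B_m$ is the weighted sum of its links plus $\delta W_m$, and the $W_m$ are independent standard Gaussian matrices. Such planted Gaussian instances are familiar from matrix-vector lower bounds (Simchowitz et al., 2018). Take $\delta=1/(CT^2\sqrt{\ln(Md)})$. With probability $0.99$, every entry of every $\delta W_m$ has magnitude at most $1/(8T^2)$. On this event the instance has $\beta\le4$ and $D=2$.

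Let $A=\sum_tA_t$. The uniform distribution $x^\circ$ on $i_1,\dots,i_T$ satisfies $Ax^\circ=0$. Any output satisfies $\sum_t(A\hat x)_{j_t}=1/T-\hat x_{i_T}$. So if $\hat x_{i_T}\le1/(2T)$, the gap is at least $1/(2T^2)-2/(8T^2)=1/(4T^2)$.

A gradient query consists of $2nT$ linear measurements of $B_m$. Orthonormalize each client's measurements as they are made, discarding redundant ones. Given the hidden indices and the past, a new unit measurement $E$ returns its inner product with that client's weighted links, plus independent $N(0,\delta^2)$ noise.

Define an ideal experiment in which the answers in round $k$ omit all links $t>k$. In that round, a client in the group of link $k$ has seen only links up to $k$, and its omitted links start at $k+2$. A client in the other group has seen only links up to $k-1$, and its omitted links start at $k+1$. In both cases $E$ is independent of the indices of the client's omitted links. These links occupy disjoint row blocks, so
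$$\mathbb E\Big\langle E,\sum_{\text{omitted }t}A_t\Big\rangle^2\le\frac{2T}{n^2}.$$
The chain rule, applied to the joint law of the indices and answers, gives
$$\operatorname{KL}(\text{ideal}\,\|\,\text{real})\le2nT\cdot MKR\cdot\frac9{2\delta^2}\cdot\frac{2T}{n^2}\le0.02.$$

In the ideal experiment the output is independent of $i_T$. So $\hat x_{i_T}>1/(2T)$ has probability at most $2T/n\le0.01$. By Pinsker's inequality, its real probability is at most $0.11$. Averaging over the valid instances proves the theorem. ∎

*Proof of Theorem 4.* We use the pointer chasing bound of Nisan and Wigderson (1993). Two players hold functions $[k]\to[k]$, with $k$ even. They must find the parity of the pointer reached from 1 after $j$ alternating applications. Any randomized protocol with fewer than $j$ messages and error at most $1/3$ needs $\Omega(k/j^2)-O(j\log k)$ bits.

Let $T=2R+4$, and let $k=C(bR)^4$ be even. Write $v_1=1$ and $v_{t+1}=\pi_t(v_t)$, where $\pi_t$ alternates between the players' functions. By Hoeffding's inequality, for $N=\lceil CT^2\ln k\rceil$ there are vectors $q_1,\dots,q_k\in\{\pm1\}^N$ with $|\langle q_v,q_{v'}\rangle|\le N/(8T)$ whenever $v\ne v'$.

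Put $\mu=1/(4T^2\ln k)$ and $\operatorname{smax}_v a_v=\mu\ln\sum_ve^{a_v/\mu}$. For $x=(x_1,\dots,x_T)\in\mathbb R^{NT}$, define
$$f(x)=-\langle q_1,x_1\rangle+\sum_{t<T}\operatorname{smax}_v\big(\langle q_v,x_t\rangle-\langle q_{\pi_t(v)},x_{t+1}\rangle\big)+\operatorname{smax}_{v\text{ odd}}\langle q_v,x_T\rangle.$$
The domain is the unit $\ell_1$ ball, and unused coordinates are ignored. Give the two end terms to the first group. Each soft maximum has Hessian entries bounded by $1/\mu$, and each block occurs in two terms. So every client is $\beta$-smooth with $\beta=6/\mu$.

If $v_T$ is odd, choosing $v=v_t$ in each soft maximum shows that $f\ge0$ everywhere. If $v_T$ is even, take $x_t=q_{v_t}/(NT)$. Each of the $T$ soft maxima is then at most $1/(4T^2)+\mu\ln k=1/(2T^2)$, so $\min f\le-1/(2T)$.

Suppose the protocol has error below $1/(4T)$ with probability $2/3$ on every instance. The two players simulate their groups and the server using $2R$ messages. With two more messages and $O(\ln T)$ bits, they evaluate $f(\hat x)$ within $1/(16T)$ and learn the parity of $v_T$. This uses fewer than $T-1$ messages and $O(b+\ln T)$ bits, which contradicts the cited bound. Finally, $1/(4T)=\beta/(96T^3\ln k)$. ∎
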